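# Secrecy Capacity of Distributed Storage under Functional Repair: An Exact Formula for One Compromised Node and Bounds for Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed storage systems in which an eavesdropper reads the contents and repair downloads of $\ell$ nodes. Repair is functional and does not anticipate future failures. For $\ell=1$ we determine the secrecy capacity of every homogeneous system. It equals the ordinary capacity minus the total repair bandwidth, maximized over how much of the available bandwidth is used. This is also the largest secrecy capacity of any heterogeneous system with the same average resources. For general $\ell$, when the ratio of storage to bandwidth exceeds an explicit threshold, we determine the secrecy capacity to within $\binom{\ell}{2}$ helper messages. In that range we find it exactly if all surviving nodes help and the compromised nodes must be active simultaneously. We also prove a square-root law. If reading and repair both use $k$ nodes and $\ell=o(k)$, then with unlimited bandwidth secrecy costs the storage of $(1+o(1))\sqrt{2\ell k}$ nodes, whereas the cut-set bound charges only $\ell$. The converses allow nonlinear, randomized and history-dependent codes.

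## I. Introduction

A distributed storage system (DSS) spreads a file over $n$ nodes of size $\alpha$, any $k$ of which can recover it. A failed node is replaced by a new one that downloads $\beta$ units from each of $d$ helpers. Repair is *functional* if the new node need not reproduce the lost data. Dimakis *et al.* [1] showed that the largest file that can be maintained in this way has size

$$C(\alpha,\beta)=\sum_{i=1}^{k}\min\{\alpha,(d-i+1)\beta\}. \tag{1}$$

Pawar, El Rouayheb and Ramchandran [2] asked for the analogue of (1) when the file must be hidden from an eavesdropper on $\ell$ nodes. They bounded this *secrecy capacity* by

$$C_s\le\sum_{i=\ell+1}^{k}\min\{\alpha,(d-i+1)\beta\}. \tag{2}$$

Equality holds when $\alpha\ge d\beta$ [2], [4]. When $\alpha<d\beta$, a new node may see more than it can keep, and (2) ignores this extra exposure.

Ernvall, El Rouayheb, Hollanti and Poor [3] studied systems with unequal nodes. By averaging over permutations of the nodes, they showed that the homogeneous system has the largest secrecy capacity among all systems with the same average resources. The value of this maximum remained open.

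*Contributions:* Our first result is a formula for $C_s$ when $\ell=1$, valid for all $n,k,d,\alpha,\beta$. It shows that secrecy costs one entire repair download, and that an ordinary regenerating code with an outer secrecy code is optimal.

For general $\ell$ and $\alpha/\beta$ above an explicit threshold, we show that the cost lies between $\ell d\beta-\binom{\ell}{2}\beta$ and $\ell d\beta$. The smaller value is the true cost if $d=n-1$ and the compromised nodes must be active simultaneously. For large bandwidth we prove the square-root law. We also solve the case $\ell=k-1$. For $1<\ell<k-1$ and $\alpha<d\beta$, our results in the model of [2] are bounds only.

The main difficulty is that a functional-repair code can treat old and young nodes differently. Permuting node labels does not remove this asymmetry. We remove it by averaging over random failure histories.

*Related work:* For $\alpha<d\beta$, the earlier capacity results known to us assume exact repair. They concern minimum storage codes [5], [6], and small systems or large $\ell$ [7]–[9]. In particular, the case $\ell=k-1$ is solved for exact repair in [8]. These papers improve (2) by subtracting the data that the user's nodes send to compromised nodes, and we use the same idea. Our achievability argument combines known tools: the codes of Wu [10] and the rank-metric precoding of Silva and Kschischang [11]. Such precoding was applied to storage in [5]. Without secrecy constraints, Elishco and Barg [12] averaged cuts over random failures, and Luby [13] used random failures to bound repair traffic. Our contribution lies in the converses.

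*Organization:* Section II gives the model and Section III states the results. Section IV treats one compromised node and Section V treats several. Section VI lists open problems. The Appendix compares functional and exact repair and contains two deferred proofs.

## II. Model

Let $1\le\ell<k\le d\le n-1$ and $\alpha,\beta>0$. The system has $n$ *slots*, each occupied by one *active* node. When a node fails, a new node takes its slot and downloads from $d$ other active nodes. A *history* is a finite sequence of failures together with their helper sets. A code must work for every history.

A code specifies a randomized encoding of the file $S$ into the initial contents $W_1,\dots,W_n$, and rules for repair. Each helper computes its message from its own content, which it leaves unchanged. The new node computes its content from the $d$ messages. These computations may use fresh private randomness. They may depend on the whole history so far, but not on future failures.

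Every content has entropy at most $\alpha$, and every message has entropy at most $\beta$. Alphabets are finite, and the base of the logarithm is arbitrary, so any symbol size is allowed. We require $H(S\mid W_K)=0$ for every set $K$ of $k$ simultaneously active nodes.

The *view* of a node consists of its content and its download. The view of an initial node is just its content. Write $V_E$ for the joint view of a set $E$ of nodes. As in [2], the secrecy capacity $C_s$ is the supremum of $H(S)$ over codes such that

$$I(S;V_E)=0 \tag{3}$$

for every history and every set $E$ of at most $\ell$ nodes appearing in it.

We write $C_s^{\rm sim}$ for the capacity when (3) is required only for sets of simultaneously active nodes. Thus $C_s\le C_s^{\rm sim}$, with equality when $\ell=1$. All our upper bounds are proved for $C_s^{\rm sim}$.

Throughout, we use

$$r=d-k+1,\qquad s=\sqrt{r^2+2\ell d},\qquad \Gamma=\sum_{i=1}^{\ell}(d-i+1)=\ell d-\binom{\ell}{2}.$$

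## III. Main Results

**Theorem 1.** *For $\ell=1$ and all $n,k,d,\alpha,\beta$,*

$$C_s=\max_{0\le b\le\beta}\ \bigl\{C(\alpha,b)-db\bigr\}. \tag{4}$$

The function being maximized is concave and piecewise linear. Its slopes show that the maximum occurs at $b=\min\{\beta,\alpha/m^*\}$, where $m^*$ is the least integer with $r+(r+1)+\dots+m^*\ge d$. Bandwidth beyond $\alpha/m^*$ per helper is therefore of no use to a secure code.

In a heterogeneous DSS [3], storage depends on the slot, and message sizes depend on the helper, the failed slot and the helper set. Let $\bar\alpha$ be the mean storage. Let $\bar\gamma$ be the total download, averaged over failed slots and helper sets.

**Corollary 2.** *For $\ell=1$, the largest secrecy capacity of a heterogeneous $(n,k,d)$ system with averages $\bar\alpha,\bar\gamma$ is given by (4) with $\alpha=\bar\alpha$ and $\beta=\bar\gamma/d$.*

The next two theorems allow any number of compromised nodes.

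**Theorem 3.** *If $\alpha\ge(s+3\ell)\beta$, then*

$$C(\alpha,\beta)-\ell d\beta\ \le\ C_s\ \le\ C_s^{\rm sim}\ \le\ C(\alpha,\beta)-\ell d\beta+\binom{\ell}{2}\beta. \tag{5}$$

*If also $d=n-1$, the last inequality is an equality.*

**Theorem 4.** *Let $\sigma(z)=\sqrt{z^2+2\ell d}-z$. For every $\beta$,*

$$C_s\le C_s^{\rm sim}\le\bigl(k-\lfloor\sigma(r+\ell)\rfloor\bigr)\alpha. \tag{6}$$

*If $\beta\ge\alpha/s$, then $C_s\ge(k-\sigma(r)-1)\alpha$.*

For $k=d$ and $\beta\ge\alpha/s$, this gives the square-root law

$$\sqrt{2\ell k}-\ell-2\ \le\ k-\frac{C_s}{\alpha}\ \le\ \sqrt{2\ell k}+1.$$

**Theorem 5.** *For $\ell=k-1$, we have $C_s=C_s^{\rm sim}=r\min\{\beta,\alpha/d\}$.*

Theorems 1 and 5 together give the secrecy capacity of every homogeneous system with $k\le3$.

**Example 6.** Let $(n,k,d)=(101,100,100)$ and $\ell=2$. Theorem 3 applies for $\alpha\ge26.1\beta$. There it determines $C_s^{\rm sim}$ exactly and $C_s$ to within $\beta$. With unlimited bandwidth, Theorem 4 gives $79.9\alpha\le C_s\le83\alpha$, while (2) gives $98\alpha$.

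## IV. Secrecy Capacity with One Compromised Node

### A. Example and Achievability

Take $(n,k,d)=(6,5,5)$, $\alpha=3$ and $\beta\ge1$. Suppose for the moment that every message carries exactly $b$ units, independently of the other messages in its download.

Consider a user who reads two old nodes, a compromised node repaired after them, and two nodes repaired later still. The old nodes hold 6 units, of which the eavesdropper has seen $2b$. The last two nodes receive $2b$ and $b$ units from outside the user's set. Hence $H(S)\le6+b$. With three old nodes, the same count gives $H(S)\le9-2b$. Together these give $H(S)\le7$, the value in (4).

A general code need not have a single value of $b$. It could make the messages that we subtracted small, and those that we added large. The proof chooses failures so that the two kinds have the same average size.

The lower bounds in Theorems 1, 3 and 4 come from the following lemma, proved in Appendix B.

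**Lemma 7.** *For $0\le b\le\beta$, we have $C_s\ge C(\alpha,b)-\ell db$. If $d=n-1$, then $C_s^{\rm sim}\ge C(\alpha,b)-\Gamma b$.*

### B. A Cut Bound with Leakage

We develop the converse for general $\ell$. By confining failures and helpers to $d+1$ slots, we may assume $n=d+1$ in all upper bounds. Fix a code that is secure against $\ell$ simultaneously active nodes.

A *burst* is a run of consecutive failures in distinct slots $f_1,\dots,f_m$. Fix a burst and the history before it. Let $Z$ consist of $S$ and all contents and messages generated before the burst.

For $a\notin\{f_1,\dots,f_j\}$, let $M_{a,j}$ be the message from slot $a$ to the $j$th new node. We call these the *old messages*, because their senders predate the burst. There are $d-j+1$ of them for each $j$. Let $M$ be the collection of all old messages, and let $V$ be the joint view of the new nodes. The model gives two facts:

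- Given $Z$, the old messages are independent, and the law of $M_{a,j}$ depends only on $W_a$.
- $V$ contains $M$ and is generated from $M$ using fresh randomness.

Order the old messages first by $j$ and then by $a$, and set

$$x_{a,j}=I(Z;M_{a,j}\mid\text{all earlier old messages}),\qquad \delta_{a,j}=\beta-x_{a,j}.$$

Both numbers lie in $[0,\beta]$ and depend only on the history up to $f_j$. We call $\delta_{a,j}$ the *deficit* of the message.

For a set $T$ of old messages, $x(T)$ denotes the sum of their values. For a set $J$ of slots, $x(J)$ and $\delta(J)$ denote sums over the old messages sent from $J$. We identify an active node with its slot.

**Lemma 8.** *(i) For every set $T$ of old messages, $I(Z;M_T)\ge x(T)$. Equality holds if $T$ is an initial segment of the order.*

*(ii) Let $J$ be a set of slots outside the burst, and let $Y$ be a function of $Z$ that determines $W_J$. Then*

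$$I(W_J;M)\ge x(J),\qquad I(Z;V\mid Y)=I(Z;M\mid Y)\le x(J^c).$$

*Proof.* For an old message $M_i$ and a set $U$ of other old messages, conditional independence gives

$$I(Z;M_i\mid M_U)=H(M_i\mid M_U)-H(M_i\mid Z).$$

This can only decrease as $U$ grows, so (i) follows from the chain rule.

The messages $M_J$ sent from $J$ depend on $Z$ only through $W_J$. Hence

$$I(W_J;M)\ge I(W_J;M_J)=I(Z;M_J)\ge x(J).$$

Finally, $Z-M-V$ is a Markov chain, $V$ contains $M$, and

$$I(Z;M\mid Y)=I(Z;M)-I(Y;M)\le I(Z;M)-x(J)=x(J^c).\qquad\blacksquare$$

For $0\le p\le k-\ell$, define

$$c_p=\sum_{i=p+\ell+1}^{k}(d-i+1)-p\ell=\sum_{i=p+1}^{k}(d-i+1)-\Gamma. \tag{7}$$

Below, a superscript indicates the burst to which $x$ or $\delta$ refers.

**Lemma 9.** *Suppose a history contains bursts $E,B_1,\dots,B_h$ in this order, possibly with other failures between them, where $|E|=\ell$. Let $A$ be a set of $p$ nodes older than $E$. Suppose that $A$ and the new nodes of these bursts form a set of $k$ nodes, all active at the end. With $J_i=A\cup E\cup B_1\cup\dots\cup B_{i-1}$,*

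$$H(S)\le p\alpha+c_p\beta+\delta^E(A)-\sum_{i=1}^{h}\delta^{B_i}(J_i^c). \tag{8}$$

*Proof.* By secrecy, reconstruction and Lemma 8(ii),

$$\begin{aligned}
H(S)&=I(S;W_A,V_{B_1},\dots,V_{B_h}\mid V_E)\\
&\le H(W_A\mid V_E)+\sum_i I(S;V_{B_i}\mid W_A,V_E,V_{B_1},\dots,V_{B_{i-1}})\\
&\le p\alpha-x^E(A)+\sum_i x^{B_i}(J_i^c).
\end{aligned}$$

The term $x^E(A)$ involves $p\ell$ messages. List the $k$ nodes from oldest to youngest. For $t>p+\ell$, the $t$th node contributes $d-t+1$ messages to the last sum. Substituting $x_{a,j}=\beta-\delta_{a,j}$ gives (8). $\blacksquare$

### C. Proof of Theorem 1

The next lemma makes the positive and negative deficits in (8) comparable. Its proof, in Appendix C, divides the slots into groups of size $\ell$ and fails randomly chosen groups, with repetitions. The user's groups are also chosen at random. At the time of a repair, the code then cannot tell which of the helping groups the user will read.

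**Lemma 10.** *Let $g=\lfloor(d+1)/\ell\rfloor$ and $\kappa=\lfloor k/\ell\rfloor$, and suppose $g\ge2$. There is a number $\bar\delta\in[0,\ell^2\beta]$, depending only on the code, with the following property. For every integer $p\ge0$ with $u=\lceil p/\ell\rceil<\kappa$,*

$$H(S)\le p\alpha+c_p\beta-\theta_u\bar\delta,\qquad\text{where}\quad\theta_u=\sum_{i=u+1}^{\kappa}(g-i)-(g-1). \tag{9}$$

Now let $\ell=1$. Then $g=d+1$, $\kappa=k$, $u=p$ and $\theta_p=c_p$. Put $b=\beta-\bar\delta\in[0,\beta]$. By (7) and (9),

$$H(S)\le p\alpha+\sum_{i=p+1}^{k}(d-i+1)b-db,\qquad 0\le p\le k-1, \tag{10}$$

with the same $b$ for every $p$. On the other hand,

$$C(\alpha,b)=\min_{0\le p\le k}\Bigl\{p\alpha+\sum_{i=p+1}^{k}(d-i+1)b\Bigr\}.$$

If $rb\le\alpha$, this minimum is attained at some $p\le k-1$, so $H(S)\le C(\alpha,b)-db$.

If $rb>\alpha$, put $b'=\alpha/r<b$. The case $p=k-1$ of (10) gives

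$$H(S)\le(k-1)(\alpha-b)\le(k-1)(\alpha-b')=C(\alpha,b')-db'.$$

In both cases $H(S)$ is at most the right side of (4). Lemma 7 gives the matching lower bound. $\blacksquare$

*Proof of Corollary 2.* We use the reduction of [3, Th. 9]. Run $n!$ independent copies of a code for the heterogeneous system, one for each permutation of the slots. The result is a secure code for a file of size $n!H(S)$, with storage $n!\bar\alpha$ per node and bandwidth $n!\bar\gamma/d$ per helper. Apply Theorem 1 and divide by $n!$. The homogeneous system attains the resulting bound. $\blacksquare$

## V. Several Compromised Nodes

### A. Proof of Theorem 3

By Lemma 7, it suffices to prove $H(S)\le C(\alpha,\beta)-\Gamma\beta$. If $\alpha\ge d\beta$, this follows from Lemma 9 with $p=0$.

Otherwise let $p=d-\lfloor\alpha/\beta\rfloor$. Then $1\le p\le k-1$ and

$$C(\alpha,\beta)=p\alpha+\sum_{i=p+1}^k(d-i+1)\beta.$$

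In view of (7) and (9), we only need to check that Lemma 10 applies and that $\theta_u\ge0$.

Put $X=g-u$ and $Y=g-\kappa\ge0$. We have $d+2-\ell\le\ell g\le d+1$, $\ell u\le p+\ell-1$ and $\ell\kappa\ge k-\ell+1$. Therefore

$$\ell X\ge\lfloor\alpha/\beta\rfloor+3-2\ell>s+\ell,\qquad \ell Y<r+\ell.$$

Since $s\ge r$, we get $X>Y$. Thus $g\ge\kappa>u\ge1$, and the lemma applies. Moreover,

$$2\theta_u=X(X-1)-Y(Y-1)-2(g-1),$$

so

$$2\ell^2\theta_u\ge(s+\ell)s-(r+\ell)r-2\ell d=\ell(s-r)\ge0.\qquad\blacksquare$$

### B. Proof of Theorem 4

Let $q=\lfloor\sigma(r+\ell)\rfloor$, so that

$$q^2+2(r+\ell)q\le2\ell d. \tag{11}$$

This forces $q\le k$, because $2\ell d\le2k(r+\ell)$. Put $p=k-q$.

Starting from the initial state, apply a burst $f_1,\dots,f_q$ of uniformly random distinct slots. Let $A$ be a uniformly random set of $p$ other slots. Let $M_j$ consist of the old messages received by the $j$th new node, and put $w_j=\sum_a x_{a,j}$.

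Fix an outcome of these choices and a set $E\subseteq\{1,\dots,q\}$ with $|E|\le\ell$. The pair $(W_A,V)$ determines $S$. Since $Z-M-V$ is a Markov chain, so does $(W_A,M)$. Also, $M_E=(M_j)_{j\in E}$ is independent of $S$. By Lemma 8,

$$\begin{aligned}
H(S)&\le I(Z;W_A,M\mid M_E)\\
&=H(W_A)+I(Z;M\mid W_A)-I(Z;M_E)\\
&\le p\alpha+x(A^c)-\sum_{j\in E}w_j.
\end{aligned}$$

Given $f_1,\dots,f_j$, the numbers $x_{a,j}$ are fixed, and $A$ is a uniform $p$-subset of their $d-j+1$ senders. Taking expectations, and writing $\bar w_j=\mathbb E\,w_j$, we obtain

$$H(S)\le p\alpha+\sum_{j=1}^{q}y_j\bar w_j-\sum_{j\in E}\bar w_j,\qquad y_j=\frac{r+q-j}{d-j+1}.$$

Each $y_j$ lies in $[0,1]$, and (11) gives

$$\sum_j y_j\le\frac{qr+q(q-1)/2}{d-q+1}\le\ell.$$

Choose $E$ to index the $\min\{\ell,q\}$ largest values $\bar w_j$. Then $\sum_jy_j\bar w_j\le\sum_{j\in E}\bar w_j$, which proves (6).

For the lower bound, note that $k-\sigma(r)-1=d-s$, so we may assume $s<d$. Apply Lemma 7 with $m=\lceil s\rceil$ and $b=\alpha/m\le\beta$. Since $r\le m\le d$, we have $C(\alpha,b)=k\alpha-\binom{m-r+1}{2}b$. Hence

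$$k-\frac{C_s}{\alpha}\le\frac{\binom{m-r+1}{2}+\ell d}{m}=s-r+\frac{(m-s)^2+m-r}{2m}\le\sigma(r)+\frac12.\qquad\blacksquare$$

### C. Proof of Theorem 5

Here $r+\ell=d$. Lemma 9 with $p=0$ gives $H(S)\le r\beta$.

Next, apply any burst of length $\ell$ to the initial state, and define $M_j$ and $w_j$ as above. Fix $j\le\ell$ and a set $J$ of $k-j$ slots outside $\{f_1,\dots,f_j\}$. Consider the system just after the $j$th repair. The nodes of $J$ and the first $j-1$ new nodes reveal nothing about $S$. Together with the $j$th new node, they determine it. So

$$H(S)\le I(Z;M_j\mid W_J,M_{<j})=w_j-I(W_J;M_j\mid M_{<j}).$$

Let $M_{J,j}$ be the part of $M_j$ sent from $J$. The subtracted term is at least

$$I(W_J;M_{J,j}\mid M_{<j})=I(Z;M_{<j},M_{J,j})-I(Z;M_{<j})\ge\sum_{a\in J}x_{a,j},$$

by Lemma 8(i). Averaging over $J$ gives

$$H(S)\le\frac{r\,w_j}{d-j+1}. \tag{12}$$

Now choose the burst and one further slot $a$ uniformly at random. Lemma 9 with $A=\{a\}$ says that $H(S)\le\alpha-\sum_jx_{a,j}$. Taking expectations and using (12),

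$$H(S)\le\alpha-\sum_{j=1}^{\ell}\frac{\mathbb E\,w_j}{d-j+1}\le\alpha-\frac{\ell}{r}H(S).$$

Thus $H(S)\le r\alpha/d$.

For achievability we use the secure minimum bandwidth codes of [4]. For all $n,k,d,\ell$, they store $\sum_{i=\ell+1}^k(d-i+1)b$ units with storage $db$ and bandwidth $b$ per helper, and they hide the file from the contents of any $\ell$ slots. Repair is exact and each download is determined by the repaired content, so (3) holds. Take $b=\min\{\beta,\alpha/d\}$. $\blacksquare$

## VI. Conclusion

We have determined the secrecy capacity under functional repair for $\ell=1$ and $\ell=k-1$. For intermediate $\ell$, we have bounded it to within $\binom{\ell}{2}\beta$ when $\alpha\ge(s+3\ell)\beta$, and obtained a square-root law for large bandwidth.

Three problems remain open. The first is to close the gap in (5) when nodes may be compromised at unrelated times. The second is to decide whether, for $d=n-1$, the lower bound $\max_{b\le\beta}\{C(\alpha,b)-\Gamma b\}$ equals $C_s^{\rm sim}$ for all $\alpha$ and $\beta$. The third is to find the secrecy capacity of an individual heterogeneous system.

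## Appendix

### A. Functional vs. Exact Repair

Exact repair is a special case of our model, so all our upper bounds apply to it. However, exact repair cannot always attain (4).

For $k=d=n-1$ and $\ell\ge\lceil(d-1)/4\rceil$, the exact-repair secrecy capacity is $\min\{\beta,\alpha/d\}\sum_{i=\ell+1}^{k}(d-i+1)$ [9, Th. 1]. Take $(n,k,d)=(6,5,5)$, $\alpha=3$, $\beta=1$ and $\ell=1$. The exact-repair secrecy capacity is 6, the functional-repair secrecy capacity is 7, and the bound (2) is 9.

### B. Proof of Lemma 7

Replacing $\alpha$ by $\min\{\alpha,db\}$ leaves $C(\alpha,b)$ unchanged. By rational approximation from below and scaling, we may assume that $\alpha\le db$ and that $\alpha,b$ are positive integers. Put

$$N=C(\alpha,b),\qquad \rho_j=\sum_{i=1}^{\min\{j,k\}}\min\{\alpha,(d-i+1)b\}.$$

Let $\mathbb F$ be a finite field of size $Q>2^{n+1}\alpha$.

*Inner code.* The existence of this code is due to Wu [10]; we include a short proof. We maintain subspaces $U_1,\dots,U_n\subseteq\mathbb F^N$ of dimension at most $\alpha$ such that

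$$\dim U_J\ge\rho_{|J|}\quad\text{for all }J,\qquad\text{where } U_J=\sum_{i\in J}U_i. \tag{13}$$

Initially, give each node $\alpha$ columns of an $N\times n\alpha$ Vandermonde matrix. To repair slot $e$, each helper sends $b$ vectors from its subspace, and the new node keeps $\alpha$ linear combinations of them.

Fix $J\not\ni e$ with $|J|=j<k$. Starting from $U_J$, go through the helpers outside $J$, of which there are at least $d-j$. Each helper $a$ can either enlarge the current span by $b$ dimensions, or make it contain $U_a$. If the second case ever occurs, the dimension reaches $\rho_{j+1}$ by (13). Otherwise it reaches $\rho_j+(d-j)b\ge\rho_{j+1}$. Since $\rho_{j+1}-\rho_j\le\alpha$, the new node can keep enough of these vectors to satisfy (13) for $J\cup\{e\}$.

Thus, for each such $J$, a minor that certifies (13) is a nonzero polynomial of degree at most $2\alpha$ in the repair coefficients. The product of these minors has degree less than $Q$, so it is nonzero at some point over $\mathbb F$. Sets $J\not\ni e$ with $|J|\ge k$ already span $\mathbb F^N$. Hence (13) can be maintained through every history.

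Let $\mathbb L$ be the extension of $\mathbb F$ of degree $N$, and measure entropy in symbols of $\mathbb L$. For $X\in\mathbb L^N$, a vector $v\in\mathbb F^N$ stands for the symbol $\sum_jv_jX_j$. By (13), any $k$ active nodes recover $X$.

*Dimension of the eavesdropper's view.* Any $\ell$ views span a subspace of dimension at most $\mu=\ell db$.

If $d=n-1$, let the source simulate one repair of every slot before placing the data, so that every node has a download. List $\ell$ simultaneously active nodes from oldest to youngest. The $j$th was helped by the $j-1$ older ones, whose messages lie in the span of their own downloads. It therefore adds at most $(d-j+1)b$ dimensions. For $C_s^{\rm sim}$ we may thus take $\mu=\Gamma b$.

*Outer code* [11]. We may assume $R=N-\mu>0$. Let $\omega_1,\dots,\omega_N$ be a basis of $\mathbb L$ over $\mathbb F$, and define

$$S_i=\sum_{j=1}^N\omega_j^{Q^i}X_j,\qquad 0\le i<R.$$

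There are $R$ independent vectors $z^{(1)},\dots,z^{(R)}\in\mathbb F^N$ orthogonal to the eavesdropper's subspace. The elements $\eta_t=\sum_jz_j^{(t)}\omega_j$ are independent over $\mathbb F$. The images of the $z^{(t)}$ under $X\mapsto S$ form the Moore matrix $(\eta_t^{Q^i})$, which is therefore nonsingular.

So $X\mapsto S$ maps the kernel of the eavesdropper's observation onto $\mathbb L^R$. For uniform $X$, the vector $S$ is uniform and independent of that observation. The source encodes a uniform file $S$ by choosing $X$ uniformly among its preimages. This stores $N-\mu$ symbols securely. $\blacksquare$

### C. Proof of Lemma 10

Fix $g$ disjoint groups of $\ell$ slots, each with a fixed internal order. To *fail a group* is to apply the corresponding burst. First fail each group once. Then fail groups $F_1,F_2,\dots$ chosen independently and uniformly.

In the burst of $F_t$, every other group $G$ has a deficit $\delta(G)\in[0,\ell^2\beta]$. Let $\bar\delta_t$ be the expected average of these $g-1$ deficits. Choose a sequence of horizons $T\to\infty$ along which $\frac1T\sum_{t=1}^T\bar\delta_t$ converges, and call the limit $\bar\delta$. This choice does not involve $p$.

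*A potential.* Fix $p$ and $u=\lceil p/\ell\rceil<\kappa$. Given a set $\mathcal J$ of $j$ groups at time $t$, list them as $G_1,\dots,G_j$ in the order of their most recent bursts, oldest first. Define $\Phi_t(\mathcal J)=\sum_{i=1}^j\varphi_i$, where

$$\varphi_i=\begin{cases}
0,& i\le u,\\[2pt]
\delta(G_1)+\dots+\delta(G_u),& i=u+1,\\[2pt]
-\sum_{G\notin\{G_1,\dots,G_i\}}\delta(G),& i\ge u+2,
\end{cases}$$

and the deficits in $\varphi_i$ are those of the most recent burst of $G_i$.

Let $a_j(t)=\mathbb E\,\Phi_t(\mathcal J)$, where $\mathcal J$ is a uniform $j$-set of groups independent of the failures. These numbers are bounded uniformly in $t$, and $a_0(t)=0$.

*One step.* With probability $1-j/g$, we have $F_t\notin\mathcal J$. Then $\Phi_t(\mathcal J)=\Phi_{t-1}(\mathcal J)$, since deficits do not depend on later failures. Conditioned on this event, $\mathcal J$ is still uniform and independent of $F_1,\dots,F_{t-1}$.

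Otherwise $F_t$ is the youngest group of $\mathcal J$, and

$$\Phi_t(\mathcal J)=\Phi_{t-1}(\mathcal J\setminus\{F_t\})+\varphi_j.$$

Conditioned on this event, $\mathcal J\setminus\{F_t\}$ is a uniform $(j-1)$-set independent of $F_1,\dots,F_{t-1}$. The law of $F_1,\dots,F_t$ is unchanged by the conditioning. Given these $t$ failures, $\mathcal J\setminus\{F_t\}$ is uniform among the $(j-1)$-subsets of the other $g-1$ groups. Hence $\varphi_j$ has mean $\lambda_j\bar\delta_t$, where

$$\lambda_j=0\ \ (j\le u),\qquad\lambda_{u+1}=u,\qquad\lambda_j=-(g-j)\ \ (j\ge u+2).$$

Combining the two cases,

$$a_j(t)-a_j(t-1)=\frac jg\Bigl(a_{j-1}(t-1)-a_j(t-1)+\lambda_j\bar\delta_t\Bigr).$$

*Averaging over time.* Average this identity over $t=1,\dots,T$. The left side telescopes and tends to zero. Multiply by $g/j$ and sum over $j=1,\dots,\kappa$. Along the chosen horizons,

$$\frac1T\sum_{t=1}^Ta_\kappa(t-1)\ \longrightarrow\ \bar\delta\sum_{j=1}^{\kappa}\lambda_j=-\theta_u\bar\delta.$$

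So for every $\varepsilon>0$ there are a history and a set $\mathcal J=\{G_1,\dots,G_\kappa\}$ whose potential is at most $-\theta_u\bar\delta+\varepsilon$.

*The cut.* Let $A$ consist of any $p$ nodes of $G_1\cup\dots\cup G_u$. Let $E$ be the most recent burst of $G_{u+1}$. Take the most recent bursts of $G_{u+2},\dots,G_\kappa$ as the bursts $B_i$. These account for $p+(\kappa-u)\ell\le k$ nodes. If this is less than $k$, append one more burst in other slots to reach $k$.

Apply Lemma 9. Deficits are nonnegative, so $\delta^E(A)\le\varphi_{u+1}$. For $i\ge u+2$, the term subtracted in (8) for the burst of $G_i$ includes the deficits of all groups outside $\{G_1,\dots,G_i\}$, so it is at least $-\varphi_i$. The term subtracted for the appended burst is nonnegative. Therefore

$$H(S)\le p\alpha+c_p\beta+\sum_{i=1}^{\kappa}\varphi_i\le p\alpha+c_p\beta-\theta_u\bar\delta+\varepsilon.$$

Letting $\varepsilon\to0$ proves (9). $\blacksquare$
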